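# An Initial Guess Is Averaged, Not Refined, by Linear Self-Attention of Bounded Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie et al. (2025) place an *initial guess* in the label slot of the query and interpret it as the starting point of the gradient descent (GD) performed by linear self-attention (LSA). We determine how much can be gained through this slot. We allow an informative guess, any width and number of heads, and unlimited rounds in which earlier outputs determine the next guess. Consider noiseless regression in dimension $d\to\infty$ with $\kappa d$ examples and a guess of normalized risk $s$. For $L$ layers and $n=(3^L-1)/2$, the optimal normalized risk is exactly
$$\big(s^{-1}+\kappa+\kappa^2+\dots+\kappa^n\big)^{-1}.$$
One forward pass attains it by linearly combining the guess with a prediction that ignores the guess. If the context examples also carry guesses, the optimum becomes $s/(1+\kappa+\dots+\kappa^n)$, which is the effect of a true warm start. The lower bounds rest on a new estimate for the span of low-degree polynomial estimators with arbitrary data-dependent coefficients. Finally, we find the depth at which feedback becomes fully effective. With $d\ge4$ and at least $d$ examples, repeated calls to one network can achieve zero risk if and only if $3^L\ge 2d+1$.

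## 1 Introduction

In-context learning (ICL) of linear regression is a standard setting for studying which algorithms transformers run. One layer of linear self-attention can perform a step of gradient descent from zero (von Oswald et al., 2023). When the task prior has a non-zero mean $w_\star$, a single head falls short of GD started at $w_\star$ (Zhang et al., 2024). Xie et al. (2025) remove this gap with $y_q$-LSA, which writes the initial guess $y_q=w_\star^\top x_q$ into the query token. They suggest that a guess serves as a starting point that the model refines, and they report gains in language models supplied with guesses from an auxiliary model.

However, in $y_q$-LSA the vector $w_\star$ appears both in the guess and in the value matrix. The guess therefore carries no information that the weights lack. A better guess could come from an auxiliary model or from the network's own previous output. This leads to the question: *how far can LSA be improved by acting on its initial guess?*

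In this paper we answer the question exactly at bounded depth in high dimension. The main difficulty is that feedback escapes the usual degree bounds. One pass is a polynomial of bounded degree in the prompt. Repeated passes have unbounded degree, and their limit can perform division. Feedback does help: it beats one-step GD with a single layer in every finite dimension, and it solves the regression exactly at logarithmic depth. We show that its gain at bounded depth nevertheless vanishes as the dimension grows.

**Contributions.**

1. We find the limiting optimal risk of all procedures that repeatedly call bounded-depth networks with adaptively chosen guesses. Linear averaging in one pass is optimal (Theorem 1).
2. We find the corresponding optimum when the context examples also carry guesses. It can be smaller by an arbitrarily large factor (Theorem 2).
3. We prove that exact refinement is possible precisely from depth $\lceil\log_3(2d+1)\rceil$ on. Below this depth, feedback does not improve even the rate in the context length (Theorems 3 and 4).

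**Scope.** We study Gaussian linear regression and linear attention. The lower bounds hold for all weights, and hence for every training procedure.

### 1.1 Related Work

Ahn et al. (2023) and Mahankali et al. (2024) show that one preconditioned GD step is optimal for one LSA layer under a centered prior. Zhang et al. (2024) treat non-zero means with an added linear MLP. Gatmiry et al. (2024) use polynomial degree to prove depth lower bounds over families of covariances. These lower bounds concern one forward pass. Looped transformers (Yang et al., 2024) and chain of thought (Huang et al., 2025) can run many GD steps, but they feed back a sequence or a vector. The initial guess is one scalar.

Our recursion (2) is the state evolution of approximate message passing for a Gaussian prior, which Celentano et al. (2020) prove optimal among first-order methods. For rank-one matrix estimation, Montanari and Wein (2022) prove that constant-degree polynomials cannot beat state evolution, and Fu et al. (2026) treat growing degree. Bounds on the error of individual polynomials do not give what we need, which is control of an entire random span at a prescribed degree.

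Our dimension count is in the spirit of the partial-derivative method (Nisan and Wigderson, 1996) and of simultaneous-message lower bounds (Babai et al., 2003). Cancelling real Gaussian noise with imaginary noise is a known device in measurement-error models (Novick and Stefanski, 2002). Our exact construction uses the determinant algorithm of Mahajan and Vinay (1997).

## 2 Preliminaries

There are $C$ context examples $(X,\mathbf y)\in\mathbb R^{C\times d}\times\mathbb R^C$, a query $x_q\in\mathbb R^d$ and an initial guess $y_q\in\mathbb R$. We write
$$E=\begin{bmatrix}X^\top&x_q\\ \mathbf y^\top&y_q\end{bmatrix},\qquad G=\frac1C\begin{bmatrix}X^\top X&X^\top\mathbf y\\ \mathbf y^\top X&\mathbf y^\top\mathbf y\end{bmatrix},\qquad S=\frac1CX^\top X,$$
and let $z_q$ be the last column of $E$.

**Linear regression tasks.** Fix $w_\star\in\mathbb R^d$, $s\in(0,1]$ and $\sigma\ge0$.

- A *guess vector* $g\sim\mathcal N(w_\star,(1-s)I_d)$ is drawn, and then a task $w\sim\mathcal N(g,sI_d)$. Thus $w\sim\mathcal N(w_\star,I_d)$ for every $s$.
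- Independently, $X$, $x_q$ and $\xi\in\mathbb R^C$ have i.i.d. standard Gaussian entries.
- The context labels are $\mathbf y=Xw+\sigma\sqrt d\,\xi$, and the target is $y=w^\top x_q$.

An auxiliary model supplies the guess $g^\top x_q$. The setting of Xie et al. (2025) is $s=1$, $\sigma=0$.

**ICL risk.** A prediction $\hat y$ has risk $\mathcal R=\mathbb E(\hat y-y)^2$ and *normalized risk* $\mathcal R/d$. The guess alone has normalized risk $s$.

**Linear self-attention.** An *$L$-layer network* pads $E$ with any number of zero rows on top and applies $L$ maps of the form
$$E\mapsto E+\frac1C\sum_h P_hEW^ME^\top Q_hE,\qquad W^M=\operatorname{diag}(I_C,0).$$
Its output $f$ is the bottom right entry. Each layer has its own square matrices $P_h,Q_h$ and any number of heads. Throughout,
$$n=(3^L-1)/2 .$$

**Lemma 1.** *(a) Every $L$-layer network satisfies*
$$f=\alpha(G)\,y_q+\beta(G)^\top x_q,\tag{1}$$
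*where $\alpha,\beta$ are polynomials of degree at most $n$ with $\alpha(0)=1$ and $\beta(0)=0$.*

*(b) Conversely, suppose $f-y_q$ is a sum of terms $p(G)z_q[i]$, where each $p$ is an entry of a product of between $1$ and $n$ matrices of linear forms in $G$. Then an $L$-layer network computes $f$. Its width and number of heads are polynomial in $d$ and in the total size of these matrices. In particular, every pair $(\alpha,\beta)$ as in (a) occurs.*

**Refinement protocols.** A *protocol* consists of $T\ge1$ fixed $L$-layer networks and a controller. The controller knows $X,\mathbf y,w,g$ and the numbers $w_\star^\top x_q$ and $g^\top x_q$, but not $x_q$ itself. It repeatedly selects a network and a value of $y_q$, and observes the output. Its choices and final prediction are arbitrary measurable, possibly randomized, functions of what it knows. The number of calls is unlimited. We denote the infimum of the risk over protocols by $\mathcal R^*_{L,T}$.

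Protocols include feeding the output back until convergence, passing guesses between different networks, and extrapolating the iterates. The controller's extra knowledge only strengthens the lower bounds. Our constructions use nothing beyond the supplied guesses and the network outputs.

**Lemma 2.** *If the networks of a protocol have coefficients $\beta_1,\dots,\beta_T$ in (1), then*
$$\mathcal R\ \ge\ \mathbb E\operatorname{dist}\big(w,\ \operatorname{span}\{w_\star,g,\beta_1(G),\dots,\beta_T(G)\}\big)^2 .$$

Both lemmas are proved in Appendix A.

## 3 Refinement at Bounded Depth

In this section $L,s,\sigma$ are fixed, $d\to\infty$, and $C/d\to\kappa\in(0,\infty)$. The prior mean may vary arbitrarily with $d$. We call $T$ *admissible* if it is fixed, or if $\sigma>0$ and $T=o(d^{1/3^L})$. Define $\rho_k=\rho_k(\sigma^2)$ by
$$\rho_0=1,\qquad \frac1{\rho_{k+1}}=1+\frac{\kappa}{\rho_k+\sigma^2}.\tag{2}$$
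Without noise, $1/\rho_n=1+\kappa+\dots+\kappa^n$.

### 3.1 A Guess on the Query

**Theorem 1.** *For admissible $T$,*
$$\lim_{d\to\infty}\frac{\mathcal R^*_{L,T}}d=\Big(\frac1{\rho_n}+\frac1s-1\Big)^{-1}.$$
*The limit is attained by the output of one call to one network with $y_q=g^\top x_q$.*

Taking $s=1$ shows that $\rho_n$ is the optimum with an uninformative guess, and that self-refinement does not lower it. For one layer without noise, $\rho_1=1/(1+\kappa)$ is the normalized risk of one-step GD. For general $s$, the limit is at least $\frac12\min(s,\rho_n)$. Combining the guess with the network thus gains at most a factor of two over the better of the two.

The lower bound follows from Lemma 2 and a statement that does not involve attention. Put
$$A=X/\sqrt d,\qquad \epsilon=w-w_\star,\qquad b=(\mathbf y-Xw_\star)/\sqrt d=A\epsilon+\sigma\xi .$$

**Proposition 1.** *Let $T$ be admissible. Let $V\subset\mathbb R^d$ be the span of the values at $(A,b)$ of $T$ polynomial maps of degree at most $2n$. For every $\delta>0$,*
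$$\Pr\big[\operatorname{dist}(\epsilon,V)^2\le(\rho_n-\delta)d\big]\longrightarrow0,$$
*uniformly over the polynomial maps.*

The proofs are in Appendix B, and the idea is as follows. When $\sigma>0$, the error of the best estimator of the form $h(A^\top A)A^\top b$, with $\deg h<n$, splits into two parts. The first is conditionally independent of the labels, so $V$ cannot align with it. The second behaves like a pure polynomial of degree $2n+1$ in $A$.

To handle the second part, we replace $A$ by all normalized signed sums of $M$ independent copies. The resulting spaces $V$ all lie in one space of dimension $O(TM^{2n})$, while the second part spreads over about $M^{2n+1}$ directions. This count is unaffected by cancellations among the spanning vectors.

To reach $\sigma=0$, we add artificial label noise. Real noise of fixed size would change polynomials such as $\|b\|^2-C$ too much. Small complex noise changes every bounded-degree polynomial only slightly.

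### 3.2 Guesses on the Context

The language-model experiments of Xie et al. (2025) attach a guess to every example, whereas their theory attaches one only to the query. To model the experiments, give each token an extra coordinate holding $g^\top x_i$ or $g^\top x_q$. Let $\widetilde{\mathcal R}^*_{L,T}$ be the resulting optimal risk.

**Theorem 2.** *For admissible $T$, we have $\widetilde{\mathcal R}^*_{L,T}/d\to s\,\rho_n(\sigma^2/s)$. The limit is attained by one call to one network.*

Without noise the limit is $s\rho_n$, so the network contracts the error of the guess by its full factor $\rho_n$. It can do so because it now sees the residuals $\mathbf y-Xg$. The ratio between the limits in Theorems 1 and 2 is then $1/(s+\rho_n-s\rho_n)$, which can be arbitrarily large.

## 4 Exact Refinement

We now fix the dimension and let $\sigma=0$ and $C\ge d$. The Bayes risk is zero. No network of any depth attains it by simply returning its output at $y_q=g^\top x_q$. Indeed, the error vector $\alpha(G)g+\beta(G)-w$ is a polynomial in the Gaussian inputs that equals $g-w$ at $X=0$, so it is not identically zero.

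### 4.1 Formulation of the Exact Network

**Theorem 3.** *Let $3^L\ge2d+1$ and $\eta>0$. There is an $L$-layer network, with width and number of heads polynomial in $d$, whose output as a function of the guess is*
$$f(y_q)=y_q-\eta\det(S)\,(y_q-y).$$
*Consequently, $y=f(0)/(1+f(0)-f(1))$ almost surely. Moreover, with probability at least $1-\eta/2$, the iteration $y_q\leftarrow f(y_q)$ converges to $y$ from every initial guess.*

The network computes the numerator and denominator of Cramer's rule, and feedback performs the division.

### 4.2 Analysis Below the Threshold

**Theorem 4.** *Let $d\ge4$ and $3^L<2d+1$. Then $\mathcal R^*_{L,1}>0$ for every $C\ge d$. With $d,L,s,w_\star$ fixed,*
$$\mathcal R^*_{L,1}=\Theta\big(C^{-(3^L-1)/2}\big)\qquad\text{as }C\to\infty,$$
*and one call already attains this rate.*

The obstruction is that an exact network must have $\beta$ vanish, up to multiples of $w_\star$, whenever $S$ is singular. This forces degree at least $d$. Both theorems are proved in Appendix C.

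## 5 Examples

**The value of a guess.** For $\sigma=0$, $C=2d$ and $s=1/10$, Theorems 1 and 2 give these limiting normalized risks.

| Layers | Uninformative guess | Guess on the query | Guesses on all tokens |
|---|---|---|---|
| 1 | $1/3$ | $1/12$ | $1/30$ |
| 2 | $1/31$ | $1/40$ | $1/310$ |
| 3 | $1/16383$ | $1/16392$ | $1/163830$ |

**Feedback in finite dimension.** Let $s=1$ and $\sigma=0$. The vector $S\epsilon$ is linear in $G$, so one layer can compute
$$f=y_q-\eta\big[(\operatorname{tr}S)(y_q-w_\star^\top x_q)-c\,(S\epsilon)^\top x_q\big].$$
Its fixed point, which two calls determine, is $(w_\star+cS\epsilon/\operatorname{tr}S)^\top x_q$. Since $S/\operatorname{tr}S$ is independent of $\operatorname{tr}S$,
$$\mathbb E\,\frac{\operatorname{tr}S^2}{(\operatorname{tr}S)^2}=\frac{\mathbb E\operatorname{tr}S^2}{\mathbb E(\operatorname{tr}S)^2}=\frac{C+d+1}{Cd+2}.$$
The best $c$ therefore gives risk $\frac{d(d+1)-2}{C+d+1}$. This is strictly below the optimal one-step GD risk $\frac{d(d+1)}{C+d+1}$.

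For $C=d=10$, the size used by Xie et al. (2025), two calls to a three-layer network give zero risk. No protocol built on one two-layer network does.

## 6 Conclusion

At bounded depth and in high dimension, the best use of a guess on the query is to average it with a separately computed prediction. Further rounds add nothing to leading order. A guess acts as a warm start once it is also shown on the context examples. A network can refine a query-only guess to the exact answer when its depth reaches $\log_3(2d+1)$.

**Limitations.** We do not treat softmax attention, normalization, anisotropic features or training dynamics. Theorem 1 keeps the depth fixed and limits the number of distinct networks. Some such limit is necessary, since $d$ networks can reveal all of $x_q$ to the controller. We do not know whether the theorem holds for all $T=o(d)$.

## A Proofs of Section 2

### A.1 Proof of Lemma 1

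Let $n_\ell=(3^\ell-1)/2$, so that $n_{\ell+1}=3n_\ell+1$.

(a) After $\ell$ layers, each input token $z$ has become $F_\ell(G)z$. Here $F_0$ is the padding map, and
$$F_{\ell+1}=F_\ell+\sum_hP_hF_\ell GF_\ell^\top Q_hF_\ell .$$
By induction, $\deg F_\ell\le n_\ell$ and $F_\ell(0)=F_0$. The last row of $F_L$ gives (1).

(b) Different terms can use different rows and heads, so consider one product $B_1\cdots B_k$. For an interval $I$ of indices, let $B_I$ be the partial product, with $B_\emptyset$ an identity matrix. We leave the input rows unchanged until the last layer and maintain the following invariant. After $\ell<L$ layers, each quantity $(B_I)_{uv}z[i]$ with $|I|\le n_\ell$ is a fixed linear function of the current token. This holds for $\ell=0$.

The context average of the product of two such quantities is $(B_{I_1})_{uv}G_{ii'}(B_{I_2})_{u'v'}$. One head with rank-one $P_h,Q_h$ can multiply this average by a third such quantity and add any multiple of the result to any row.

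A non-empty interval $I$ of length at most $3n_\ell+1$ splits into consecutive pieces $I_1,\{j\},I_2,I_3$, with $|I_1|,|I_2|,|I_3|\le n_\ell$. Since $B_j$ is linear in $G$, the quantity $(B_{I_1}B_jB_{I_2}B_{I_3})_{uv}z[i]$ is a sum of polynomially many head outputs. We write it into a fresh zero row, which preserves the invariant. In the last layer we add the desired term to the label row.

Monomials are products of $1\times1$ matrices, which gives the final assertion. ∎

### A.2 Proof of Lemma 2

Condition on everything except $x_q$, including the controller's randomness. Let $\Pi$ project onto the span in the lemma. By (1) and induction on the calls, everything the controller observes is a function of $\Pi x_q$. The variable $w^\top(I-\Pi)x_q$ is centered, independent of $\Pi x_q$, and has variance $\|(I-\Pi)w\|^2$. The conditional risk is at least this variance. ∎

## B Proofs of Section 3

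Since $\rho_n$ is continuous in $\kappa$, we may take $\kappa=C/d$ throughout. Implicit constants depend only on the fixed parameters and on a compact subinterval of $(0,\infty)$ containing $\kappa$. We use the standard fact that every moment of $\|A\|_{\rm op}$ is bounded.

### B.1 The Best Spectral Estimator

For an even polynomial $p(x)=h(x^2)$, put $p[A]=h(A^\top A)$. For an odd polynomial $p(x)=xh(x^2)$, put $p[A]=h(A^\top A)A^\top$. Let $\omega_k=\kappa$ for odd $k$ and $\omega_k=1$ for even $k$. Define
$$U_0=1,\quad U_1=x,\quad U_{k+1}=xU_k-\omega_kU_{k-1},\qquad h_k=\omega_1\cdots\omega_k=\kappa^{\lceil k/2\rceil}.$$
The next lemma is a standard computation from free probability.

**Lemma 3.** *Let $A'=tA+\sqrt{1-t^2}A''$, where $A''$ is an independent copy of $A$. For $j,k$ of equal parity, uniformly in $t\in[-1,1]$,*
$$\mathbb E\Big(\tfrac1d\operatorname{tr}\big(U_j[A]\,U_k[A']^\top\big)-\delta_{jk}h_kt^k\Big)^2=O(1/d).$$

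*Proof.* Consider a word $A_1^\top A_2A_3^\top\cdots A_{2r}$ with letters in $\{A,A'\}$. By the genus expansion of Wick's formula (Mingo and Speicher, 2017; Redelmeier, 2014, for real matrices), its trace divided by $d$ has variance $O(d^{-2})$ and mean
$$\sum_\pi\prod_{\{i<i'\}\in\pi}\omega_i\,t_{ii'}+O(1/d).$$
Here $\pi$ runs over the non-crossing pairings of $\{1,\dots,2r\}$, and $t_{ii'}$ is the entrywise correlation of $A_i$ and $A_{i'}$. The factor $\omega_i$ records whether the free index just inside the pair is a row index or a column index.

Take unit vectors $v,v'\in\mathbb R^2$ with inner product $t$, representing $A$ and $A'$. On $\bigoplus_{k\ge0}(\mathbb R^2)^{\otimes k}$, multiply the usual inner product at level $k$ by $h_k$. Let $Y_v$ be the sum of the map $v\otimes\cdot$ and its adjoint. At level $k$, the adjoint contracts the first factor with $v$ and multiplies by $\omega_k$.

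The nesting depth of a pair $\{i<i'\}$, counted from one, has the parity of $i$. Hence expanding $\langle1,Y_{v_1}\cdots Y_{v_{2r}}1\rangle$ gives exactly the sum above. The recurrence gives $U_k(Y_v)1=v^{\otimes k}$, and $\langle v^{\otimes j},v'^{\otimes k}\rangle=\delta_{jk}h_kt^k$. ∎

Let $\tau(p)=\langle1,p(Y_v)1\rangle$, so that $\tau(U_jU_k)=\delta_{jk}h_k$. For $p=\sum_{k=1}^na_kU_{2k-1}$ and $a_{n+1}=0$, the recurrence gives
$$\tau\big((1-xp)^2\big)+\sigma^2\tau(p^2)=(1-\kappa a_1)^2+\sum_{k=1}^n\kappa^k\big[(a_k+\kappa a_{k+1})^2+\sigma^2a_k^2\big].$$
The minimum is $\rho_n$. Indeed, by induction and homogeneity, minimizing over $a_2,\dots,a_n$ leaves $(1-\kappa a_1)^2+\kappa a_1^2(\rho_{n-1}+\sigma^2)$. Minimizing over $a_1$ then gives (2).

From now on, $p$ is the minimizer and $r=1-xp$. Their coefficients are continuous in $\kappa$ and hence bounded. By stationarity, the odd polynomial $xr-\sigma^2p$ is $\tau$-orthogonal to all odd polynomials of degree at most $2n-1$. Therefore, for a bounded scalar $c$,
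$$xr-\sigma^2p=c\,U_{2n+1},\qquad \tau(r)=\tau(r^2)+\sigma^2\tau(p^2)=\rho_n.\tag{3}$$
Define the error vector
$$\psi=\epsilon-p[A]b=r[A]\epsilon-\sigma p[A]\xi .$$
Given $A$, both $\|\psi\|^2$ and $\langle\epsilon,\psi\rangle$ are Gaussian quadratic forms, and their conditional variances have expectation $O(d)$. Lemma 3 with $t=1$ and (3) give
$$\tfrac1d\|\psi\|^2-\rho_n\to0,\qquad \tfrac1d\langle\epsilon,\psi\rangle-\rho_n\to0\qquad\text{in }L^2.\tag{4}$$

### B.2 Proof of Proposition 1 for $\sigma>0$

Let $\beta_1,\dots,\beta_T$ be the polynomial maps, let $\Pi$ project onto $V$, and put $m=2n+1=3^L$. By (3),
$$\sigma\psi=r[A]u+c\,\phi,\qquad u=\sigma\epsilon-A^\top\xi,\qquad \phi=U_m[A]\xi.\tag{5}$$

**Step 1: The unobserved part.** Given $A$, the vectors $u$ and $b$ are jointly Gaussian with cross-covariance $\sigma A^\top-\sigma A^\top=0$. So $u$ is conditionally independent of $\Pi$, with covariance $\sigma^2I+A^\top A$. Since $\Pi$ has rank at most $T$,
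$$\mathbb E\|\Pi r[A]u\|^2\le T\,\mathbb E\big[\|r[A]\|_{\rm op}^2(\sigma^2+\|A\|_{\rm op}^2)\big]=O(T).$$

**Step 2: The high-degree part.** Let $A_1,\dots,A_M$ be independent copies of $A$, independent of $(\epsilon,\xi)$. For $\theta\in\{\pm1\}^M$, put $A_\theta=M^{-1/2}\sum_i\theta_iA_i$. Define $V_\theta$ and $\phi_\theta$ from $(A_\theta,\epsilon,\xi)$. Each pair $(V_\theta,\phi_\theta)$ has the law of $(V,\phi)$.

The vector $\beta_j(A_\theta,A_\theta\epsilon+\sigma\xi)$ is a polynomial of degree at most $m-1$ in $\theta$. Let $\mathcal W$ be the span of its coefficient vectors, over all $j$. Then $\mathcal W$ contains every $V_\theta$, and
$$\dim\mathcal W\le T(M+1)^{m-1}.$$
Let $\Sigma=2^{-M}\sum_\theta\phi_\theta\phi_\theta^\top$. By Cauchy–Schwarz,
$$\mathbb E\|\Pi\phi\|^2\le\mathbb E\operatorname{tr}(\Pi_{\mathcal W}\Sigma)\le\big(T(M+1)^{m-1}\,\mathbb E\|\Sigma\|_F^2\big)^{1/2}.\tag{6}$$

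The quantity $\|\Sigma\|_F^2$ is the average of $\langle\phi_\theta,\phi_{\theta'}\rangle^2$ over all $\theta,\theta'$. The matrices $A_\theta$ and $A_{\theta'}$ have entrywise correlation $t=\langle\theta,\theta'\rangle/M$. With $B=U_m[A_\theta]^\top U_m[A_{\theta'}]$, Lemma 3 gives
$$\mathbb E\langle\phi_\theta,\phi_{\theta'}\rangle^2=\mathbb E(\xi^\top B\xi)^2\le\mathbb E(\operatorname{tr}B)^2+2\,\mathbb E\|B\|_F^2=O(d^2t^{2m}+d).$$
By Khintchine's inequality, the average of $t^{2m}$ is $O(M^{-m})$. Choose $M=\lceil d^{1/m}\rceil$. Then $\mathbb E\|\Sigma\|_F^2=O(d)$, and (6) becomes
$$\tfrac1d\,\mathbb E\|\Pi\phi\|^2=O\big((Td^{-1/m})^{1/2}\big)=o(1).$$

**Step 3: The distance to $V$.** By (5) and Steps 1 and 2, $\mathbb E\|\Pi\psi\|^2=o(d)$ uniformly in the maps $\beta_j$. Moreover,
$$\operatorname{dist}(\epsilon,V)\,\|\psi\|\ge\langle(I-\Pi)\epsilon,\psi\rangle\ge\langle\epsilon,\psi\rangle-\|\epsilon\|\,\|\Pi\psi\| .$$
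By (4), $\operatorname{dist}(\epsilon,V)/\sqrt d\ge\sqrt{\rho_n}-o_P(1)$, again uniformly. ∎

### B.3 Proof of Proposition 1 for $\sigma=0$

**Lemma 4.** *Let $F(A,b)$ be a real vector-valued polynomial of degree at most $k$, and let $d\ge2k$. Let $\xi'$ be a fresh copy of $\xi$. There is a constant $K$, depending only on $k$ and an upper bound for $\kappa$, such that for all $\nu>0$,*
$$\mathbb E\big\|F\big(A,A\epsilon+\nu(\xi+\mathrm i\xi')\big)-F(A,A\epsilon)\big\|^2\le\big(e^{K\nu^2}-1\big)\,\mathbb E\|F(A,A\epsilon)\|^2 .$$

*Proof.* It suffices to treat scalar $F$.

**Step 1: Multiplication by $A^\top$ is bounded below.** We claim that every $\mathbb R^C$-valued polynomial $J(X)$ of degree at most $k$ satisfies
$$\mathbb E\|J\|^2\le K_1\,\mathbb E\|A^\top J\|^2,\tag{7}$$
where $K_1$ depends only on $k$ and the bound for $\kappa$.

Work in Gaussian $L^2$, with norm $\|\cdot\|_2$. Multiplication by $X_{ij}$ equals $\partial_{ij}^*+\partial_{ij}$. Hence $X^\top J=D^+J+D^-J$, where
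$$(D^+J)_j=\sum_i\partial_{ij}^*J_i,\qquad (D^-J)_j=\sum_i\partial_{ij}J_i .$$
The Hermite expansion gives $\|\nabla J\|_2^2\le k\|J\|_2^2$. The relation $[\partial_{ij},\partial_{i'j}^*]=\delta_{ii'}$ and Cauchy–Schwarz then give
$$\|D^+J\|_2^2=d\|J\|_2^2+\sum_{i,i',j}\langle\partial_{i'j}J_i,\partial_{ij}J_{i'}\rangle\ge(d-k)\|J\|_2^2,\qquad \|D^-J\|_2^2\le Ck\|J\|_2^2 .$$
Let $J^{(\ell)}$ be the Hermite component of degree $\ell$. The component of $X^\top J$ of degree $\ell+1$ is $D^+J^{(\ell)}+D^-J^{(\ell+2)}$. Since $d-k\ge d/2$,
$$\|J^{(\ell)}\|_2\le\sqrt2\,\|A^\top J\|_2+\sqrt{2\kappa k}\,\|J^{(\ell+2)}\|_2 .$$
Downward induction on $\ell$ proves (7).

**Step 2: Derivatives in the labels.** Evaluate $F$ and its derivatives at $(A,A\epsilon)$. The chain rule gives $\nabla_\epsilon[F(A,A\epsilon)]=A^\top\nabla_bF$. Since $F(A,A\epsilon)$ has degree at most $k$ in $\epsilon$,
$$\mathbb E\|A^\top\nabla_bF\|^2\le k\,\mathbb EF^2.$$
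For fixed $\epsilon$, the vector $\nabla_bF$ has degree at most $k$ in $X$. So (7) yields $\mathbb E\|\nabla_bF\|^2\le kK_1\mathbb EF^2$. Applying this bound to the partial derivatives of $F$ in turn gives $\mathbb E\|\nabla_b^jF\|_F^2\le(kK_1)^j\,\mathbb EF^2$.

**Step 3: Taylor expansion.** The monomials in $z=\xi+\mathrm i\xi'$ are orthogonal, with $\mathbb E|z^{\mathbf j}|^2=2^{|\mathbf j|}\mathbf j!$ for a multi-index $\mathbf j$. The left side of the lemma therefore equals
$$\sum_{j\ge1}\frac{(2\nu^2)^j}{j!}\,\mathbb E\|\nabla_b^jF\|_F^2 .$$
Step 2 gives the claim with $K=2kK_1$. ∎

We now prove the proposition. Recall that $T$ is fixed. If all the maps vanish identically at $(A,A\epsilon)$, then $V=0$ and the claim is immediate. Otherwise, choose a maximal subfamily whose exterior product $\Omega(A,b)=\bigwedge_j\beta_j(A,b)$ does not vanish identically at $(A,A\epsilon)$. This subfamily is almost surely a basis of $V$. Put $k=2nT$, and for $0<\nu<1$ write
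$$\Omega_0=\Omega(A,A\epsilon),\qquad \Omega_\nu=\Omega\big(A,A\epsilon+\nu(\xi+\mathrm i\xi')\big).$$

The inequality of Carbery and Wright (2001) states that a non-zero, non-negative polynomial $H$ of degree at most $D$ in Gaussian variables satisfies $\Pr[H\le\lambda\,\mathbb EH]\le K_0D\lambda^{1/D}$, with $K_0$ absolute. Applied to $\|\Omega_0\|^2$, it gives
$$\Pr\big[\|\Omega_0\|^2\le\nu\,\mathbb E\|\Omega_0\|^2\big]=O(\nu^{1/(4k)}).$$
Lemma 4 and Markov's inequality give
$$\Pr\big[\|\Omega_\nu-\Omega_0\|^2\ge\nu^{3/2}\,\mathbb E\|\Omega_0\|^2\big]=O(\nu^{1/2}).$$
These constants do not depend on $\nu$, $d$ or the maps. Thus, outside an event of probability $O(\nu^{1/(4k)})$, we have $\|\Omega_\nu-\Omega_0\|\le\nu^{1/4}\|\Omega_0\|$, and in particular $\Omega_\nu\neq0$.

Let $V_\nu\subset\mathbb C^d$ be the complex span of the factors of $\Omega_\nu$. The distance from $\epsilon$ to a space whose basis has exterior product $\Omega$ is $\|\epsilon\wedge\Omega\|/\|\Omega\|$. Outside the exceptional event, it follows that
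$$\operatorname{dist}(\epsilon,V)\ge\operatorname{dist}(\epsilon,V_\nu)-2\nu^{1/4}\|\epsilon\| .\tag{8}$$

Let $V'\subset\mathbb R^d$ be spanned by the real and imaginary parts of those factors. It contains the real part of every vector in $V_\nu$, so $\operatorname{dist}(\epsilon,V_\nu)\ge\operatorname{dist}(\epsilon,V')$. For fixed $\xi'$, the space $V'$ is spanned by at most $2T$ real polynomial maps of degree at most $2n$, evaluated at $(A,A\epsilon+\nu\xi)$. Section B.2 applies uniformly in $\xi'$ and gives
$$\operatorname{dist}(\epsilon,V')/\sqrt d\ge\sqrt{\rho_n(\nu^2)}-o_P(1).$$
Insert this in (8), let $d\to\infty$, and then let $\nu\to0$. Since $\rho_n(\nu^2)\to\rho_n(0)$, the proposition follows. ∎

### B.4 Proof of Theorem 1

Comparing covariances, we may write
$$g=w_\star+(1-s)\epsilon+\sqrt{s(1-s)}\,\zeta,$$
where $\zeta\sim\mathcal N(0,I_d)$ is independent of $(A,\epsilon,\xi)$. The quadratic
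$$\Phi(a)=(1-a(1-s))^2\rho_n+a^2s(1-s)$$
attains its minimum $(1/\rho_n+1/s-1)^{-1}$ at $a_*=\rho_n/(s+(1-s)\rho_n)$.

**Step 1: Lower bound.** The matrix $G$ is quadratic in $(A,b)$. So Proposition 1 applies to $V=\operatorname{span}\{w_\star,\beta_1(G),\dots,\beta_T(G)\}$. Let $\epsilon_\perp,\zeta_\perp$ be the projections of $\epsilon,\zeta$ onto $V^\perp$. Then
$$\operatorname{dist}(w,V+\mathbb Rg)^2=\min_a\big\|(1-a(1-s))\epsilon_\perp-a\sqrt{s(1-s)}\,\zeta_\perp\big\|^2 .$$
By Proposition 1, $\|\epsilon_\perp\|^2\ge(\rho_n-o_P(1))d$. The vector $\zeta$ is independent of $(V,\epsilon)$, and $\dim V=o(d)$. Hence $\|\zeta_\perp\|^2=(1+o_P(1))d$, and the cosine between $\epsilon_\perp$ and $\zeta_\perp$ is $o_P(1)$.

The minimum is therefore at least $(1-o_P(1))\,d\,\Phi(a_*)$, uniformly over the networks. It is also non-negative, so its expectation is at least $(\Phi(a_*)-o(1))d$. Lemma 2 completes the lower bound.

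**Step 2: Upper bound.** Both $A^\top A$ and $A^\top b$ are linear in $G$. Hence $p[A]b$ is a polynomial in $G$ of degree at most $n$ with no constant term. By Lemma 1(b), an $L$-layer network computes
$$f=w_\star^\top x_q+\alpha\,(y_q-w_\star^\top x_q)+(1-a_*(1-s))\,(p[A]b)^\top x_q,\qquad \alpha=1-(1-a_*)\frac{\operatorname{tr}S}d .$$
With $y_q=g^\top x_q$, the error $f-y$ is the inner product of $x_q$ with
$$a_*\sqrt{s(1-s)}\,\zeta-(1-a_*(1-s))\psi+(\alpha-a_*)(g-w_\star).$$
The last term has mean square norm $O(1/C)$. The first two terms are independent, and $\zeta$ is centered. By (4), the risk is $(\Phi(a_*)+o(1))d$. ∎

### B.5 Proof of Theorem 2

Lemma 1 holds for the enlarged tokens, with $G$ their context Gram matrix. The output (1) acquires one more term, a multiple of $g^\top x_q$, so Lemma 2 is unchanged. Condition on $g$ and redefine
$$\epsilon=\frac{w-g}{\sqrt s},\qquad b=\frac{\mathbf y-Xg}{\sqrt{sd}}=A\epsilon+\frac{\sigma}{\sqrt s}\,\xi .$$
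The vectors $w_\star,g,\beta_1(G),\dots,\beta_T(G)$ are now polynomials of degree at most $2n$ in $(A,b)$. Their span $V$ satisfies $\operatorname{dist}(w,V)^2=s\operatorname{dist}(\epsilon,V)^2$. Proposition 1 applies uniformly in $g$ and gives the lower bound.

For the upper bound, let $p$ be the minimizer from Section B.1 at noise level $\sigma/\sqrt s$. The vector $A^\top b$ is linear in the enlarged Gram matrix, so a network computes $y_q+\sqrt s\,(p[A]b)^\top x_q$. With $y_q=g^\top x_q$, its risk is $s\,\mathbb E\|\psi\|^2$. Now apply (4). ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 3

Since $\mathbf y^\top X/C=w^\top S$, a row operation gives
$$\det\begin{bmatrix}S&x_q\\ \mathbf y^\top X/C&y_q\end{bmatrix}=\det(S)\,(y_q-y).$$
Expanding along the last column writes this as $\sum_i\pm z_q[i]\,\Delta_i(G)$, where each $\Delta_i$ is a $d\times d$ minor of $G$.

Mahajan and Vinay (1997) express a $d\times d$ determinant as an entry of a product of $d$ matrices of polynomial size, whose entries are linear forms in the original entries. Since $d\le n$, Lemma 1(b) gives the required network.

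Almost surely $\det S>0$. We have $f(0)=\eta\det(S)\,y$ and $1+f(0)-f(1)=\eta\det S$, which proves the two-call formula. Each iteration multiplies $y_q-y$ by $1-\eta\det S$. Finally, $\mathbb E\det S=\prod_{j=0}^{d-1}(1-j/C)\le1$, so Markov's inequality gives $\Pr[\eta\det S\ge2]\le\eta/2$. ∎

### C.2 Proof of Theorem 4

Here $n<d$. A bar denotes projection onto $w_\star^\perp$, a space of dimension at least three. For any symmetric $S$ and any $w$, write
$$G(S,w)=\begin{bmatrix}S&Sw\\ w^\top S&w^\top Sw\end{bmatrix}.$$
Let $\mathcal B$ be the space of maps $\gamma(S,w)=\bar\beta(G(S,w))$, where $\beta$ ranges over polynomials of degree at most $n$. This space is finite-dimensional and does not depend on $C$. Set
$$F_\gamma(S,w,g)=\bar w\wedge\gamma(S,w)\wedge\bar g .$$
If $s=1$, then $g=w_\star$, and we omit the variable $g$ and all factors $\bar g$ and $\|\bar g\|$ throughout.

**Step 1: The linear map $\gamma\mapsto F_\gamma$ is injective.** Suppose $F_\gamma\equiv0$. Then $\bar w\wedge\gamma\equiv0$. For $s<1$, this holds because $\bar g$ is a free vector in dimension at least three.

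Take $S$ with distinct eigenvalues $\lambda_1,\dots,\lambda_d$ and eigenvectors $v_1,\dots,v_d$, and take $w$, such that each $\bar v_i$ is linearly independent of $\bar w$. Such pairs $(S,w)$ fill a non-empty open set. For $S_i=S-\lambda_iI$, we have $G(S_i,w+v_i)=G(S_i,w)$. So $\gamma(S_i,w)$ is parallel to both $\bar w$ and $\bar w+\bar v_i$, and hence is zero.

The polynomial $\lambda\mapsto\gamma(S-\lambda I,w)$ thus has $d$ roots and degree at most $n<d$, so it vanishes. Therefore $\gamma$ vanishes on an open set, and $\gamma=0$.

**Step 2: Positive risk.** Let $\Delta=\operatorname{dist}(\bar w,\operatorname{span}\{\gamma,\bar g\})$. By Lemma 2, it suffices to bound $\mathbb E\Delta^2$ from below uniformly over $\gamma\in\mathcal B$. Rescaling $\gamma$ does not change $\Delta$, and $\gamma=0$ maximizes it. So we may restrict $\gamma$ to the unit sphere of a fixed norm on $\mathcal B$.

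Since $\|F_\gamma\|\le\Delta\,\|\gamma\|\,\|\bar g\|$ pointwise, Cauchy–Schwarz gives
$$\mathbb E\Delta^2\ge\frac{(\mathbb E\|F_\gamma\|)^2}{\mathbb E\big[\|\gamma\|^2\|\bar g\|^2\big]}.\tag{9}$$
The denominator is bounded uniformly in $\gamma$ and $C$. For $C\ge d$, the variables $(S,w,g)$ have a joint density. By Step 1, $\gamma\mapsto\mathbb E\|F_\gamma\|$ is then a norm on $\mathcal B$. It is bounded below on the unit sphere, so $\mathcal R^*_{L,1}>0$.

**Step 3: The rate.** Expand $F_\gamma$ in the variables $(S-I,w,g)$. By Step 1, the norm of its coefficient vector is bounded below on the unit sphere of $\mathcal B$. Its degree in $S-I$ is at most $n$. Substituting $S-I=Z/\sqrt C$ therefore leaves a coefficient vector of norm $\Omega(C^{-n/2})$.

As $C\to\infty$, the variables $(Z,w,g)$ converge in law to a non-degenerate Gaussian, with $Z$ ranging over symmetric matrices. Consider polynomials $H$ of bounded degree whose coefficient vector has norm one. Compactness and Fatou's lemma give
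$$\liminf_{C\to\infty}\ \inf_H\ \mathbb E\|H(Z,w,g)\|>0.$$
Hence $\mathbb E\|F_\gamma\|=\Omega(C^{-n/2})$ uniformly in $\gamma$, and (9) gives $\mathcal R^*_{L,1}=\Omega(C^{-n})$.

For the upper bound, $S\epsilon=X^\top(\mathbf y-Xw_\star)/C$ is linear in $G$. By Lemma 1(b), a network computes
$$f=y_q+\sum_{k=0}^{n-1}x_q^\top(I-S)^kS\epsilon .$$
One call with $y_q=w_\star^\top x_q$ has risk $\mathbb E\operatorname{tr}(I-S)^{2n}=O(C^{-n})$. ∎
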